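# Minimax Rates for Data-Driven Output Synchronization of Contracting Nonlinear Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how accurately unknown, heterogeneous, nonlinear discrete-time agents can be synchronized with a known harmonic exosystem. Each agent undergoes one offline input–output experiment of length $T$, and its output is not measured afterwards. The agents are of class $C^s$, $s\ge2$, and of arbitrary order. They are assumed contracting and non-resonant, with solvable regulator equations and known bounds. The exosystem state ranges over a $d$-dimensional smooth image of a torus.

For followers, which the exosystem does not affect, the minimax asymptotic error has order $T^{-s/d}$ with exact data and $(\log T/T)^{s/(2s+d)}$ with Gaussian output noise. This holds for all frequencies, with constants independent of the agents' order. Leaders are driven by the exosystem output. Up to a factor of two in $T$, they pay in addition the $s$th power of the covering radius of the recorded exosystem orbit. For references of fixed amplitudes, they match the followers if and only if the frequencies satisfy an explicit Diophantine condition. If some reference is not periodic, open-loop experiments attain no polynomial rate uniformly in the order.

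## I. Introduction

Output regulation rests on the regulator equations. Their solution describes the steady state in which a plant reproduces a signal generated by an exosystem [1], [2]. Su and Huang [3] carried this theory to networks: a distributed observer supplies the exosystem state, and each agent turns it into a feedforward input.

When the models are unknown, this input has to be obtained from data. For linear systems and exact data, solvability was characterized in [4] for one plant and in [5] for networks. Fattore and Valcher [6] distinguish *leaders*, which are driven by the exosystem output, from *followers*, and give necessary and sufficient conditions for both. Their treatment of the regulator equations has a simple meaning: the samples must span a steady state, and need not identify the agent.

This raises two questions. How much is saved by not identifying the agent? And how much does a leader lose by being unable to choose the signal that drives it? For linear agents little is at stake, since identification needs few samples [7] and a generic exosystem orbit spans all the others. Neither fact survives for nonlinear agents.

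Several data-driven nonlinear regulators are available. Those in [8], [9] use a known dictionary of nonlinearities and cancel selected harmonics of the error, and [10] designs steady-state feedforward inputs from data. The closest result is that of Gentilini, Bin and Marconi [11]. They learn the steady-state input of a minimum-phase plant by Gaussian process regression, and bound the error in terms of how well the samples cover the steady-state set. We know of no result giving the optimal dependence of the error on the length of the experiment.

In this paper we answer both questions, in the network set-up of [6], for smooth, contracting, non-resonant agents with solvable regulator equations (Definition 1). As in [6], the controllers do not measure the agents' outputs. Under these assumptions, our contributions are as follows.

- We find the minimax error of the followers, with and without measurement noise (Theorem 10). Its exponent involves the dimension of the reference set and not the order of the agent. No parametric model, relative degree or minimum-phase property is needed.
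- We find the minimax error of the leaders, up to constants and a factor of two in the length of the experiment (Theorem 10). For fixed amplitudes, we characterize the exosystems for which leaders learn as fast as followers (Corollary 11).
- If some reference is not periodic, open-loop experiments have error at least of order $T^{-s/n}$ on agents of arbitrarily large order $n$ (Theorem 12). Uniform identification is subject to the same bound for every experiment (Remark 2).

The rates themselves are those of interpolation and regression in $d$ variables [12]. The difficulty is that the function to be learned cannot be sampled: it is defined implicitly by the unknown dynamics, and a single orbit may cover its domain badly. We overcome this with a high-order repetitive controller, in the spirit of [14], whose delays range over the near-returns of the exosystem. Followers run it on detuned periodic references and interpolate in frequency. A comparable gap between adaptive and non-adaptive information is known for initial value problems [13].

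**Notation.** $|\cdot|$ is the Euclidean norm, or the induced norm, and $[h,k]$ is an integer interval. On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $\|\theta\|$ is the maximum-norm distance from $\theta$ to $\mathbb Z^d$. A function is of class $C^{s-1,1}$ if its derivatives up to order $s-1$ are bounded and Lipschitz. Positive constants $c,C$ may change from line to line. They may depend on the quantities $S,R,W,\omega,w^d,m,s,\lambda,\kappa,\sigma$ introduced below, but not on $T$, on the agent or on its order.

## II. Output Synchronization from a Finite Experiment: Problem Statement

The reference is generated by
$$x_0(t+1)=Sx_0(t),\qquad y_0(t)=Rx_0(t),$$
with $x_0(t)\in\mathbb R^{n_0}$ and $y_0(t)\in\mathbb R^p$. The agents communicate over a weighted digraph with adjacency matrix $\mathcal A$, and only the leaders measure $y_0$. The first two assumptions are those of [6].

**Assumption 1.** The pair $(R,S)$ is known and observable, and $S$ has simple eigenvalues of modulus one. We use coordinates in which $S$ is orthogonal.

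**Assumption 2.** Every follower can be reached from a leader along a directed path.

**Assumption 3.** The exosystem state lies in a known set $\mathcal W=W(\mathbb T^d)$, $d\ge1$. The map $W$ is smooth, has rank $d$ at some point, and satisfies $W(\theta+\omega)=SW(\theta)$ for some $\omega\in\mathbb R^d$.

For instance, let $S$ act on $\mathbb C^k$ as ${\rm diag}(e^{2\pi i\omega_j})$. References with fixed amplitudes $a_j>0$ and free phases correspond to the embedding $W(\theta)=(a_je^{2\pi i\theta_j})_j$, with $d=k$. References with amplitudes at most $a_j$ correspond to $W(\theta,\theta')=(a_j\cos(2\pi\theta_j')e^{2\pi i\theta_j})_j$, with frequency vector $(\omega,0)$ and $d=2k$.

Omitting its index, we describe an agent by
$$x(t+1)=f(x(t),u(t),y_0(t)),\qquad y(t)=g(x(t),u(t),y_0(t)),\tag{1}$$
where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $y(t)\in\mathbb R^p$ and $m\ge p$. Agents with fewer inputs are given dummy ones. The maps $f,g$ and the order $n$ are unknown and vary from agent to agent. Fix an integer $s\ge2$ and numbers $0<\lambda<1\le\kappa$, all known.

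**Definition 1.** The class $\Sigma^l$ of leaders consists of the systems (1), of any order, with the following properties.

- c1) The maps $f,g$ are $C^s$, their derivatives of orders $1,\dots,s$ are bounded by $\kappa$, $f(0)=0$ and $|g(0)|\le\kappa$.
- c2) For all initial states and all sequences $u,y_0$, we have $|\partial x(t+k)/\partial x(t)|\le\kappa\lambda^k$, $k\ge0$.
- c3) There are continuous maps $\Pi,\Gamma$ on $\mathcal W$, with $|\Gamma|\le\kappa$, such that
$$\Pi(Sw)=f(\Pi(w),\Gamma(w),Rw),\qquad g(\Pi(w),\Gamma(w),Rw)=Rw.$$
- c4) For $w\in\mathcal W$, let $J_w$ be the linearized map from $u$ to $y$ along $(\Pi(S^tw),\Gamma(S^tw),RS^tw)_{t\in\mathbb Z}$, acting on $\ell^2(\mathbb Z)$. Then $J_wJ_w^*\ge\kappa^{-2}I$.

The class $\Sigma^f\subset\Sigma^l$ of followers consists of the systems for which $f,g$ do not depend on $y_0$.

**Remark 1.** Condition c2) is a contraction property of the kind used in [16]. It may be enforced by a given preliminary feedback, whose design we do not address. Condition c4) expresses non-resonance. A Schur stable linear agent satisfies c1)–c4), for suitable $\kappa,\lambda$, exactly when its transfer matrix from $u$ to $y$ has full row rank on the unit circle. Unstable zeros are allowed, and the nonlinearities need not be small.

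Each agent undergoes one experiment on $[0,T-1]$, without resets, from an unknown state with $|x(0)|\le\kappa$. Meanwhile the exosystem evolves from $w^d\in\mathcal W$. We regard $w^d$ as known, since a leader recovers it from $n_0$ values of $y_0$. The measurements are
$$\tilde y(t)=y(t)+\sigma\zeta(t),$$
where $\sigma\ge0$ is known and the $\zeta(t)$ are independent standard Gaussian vectors.

A *design* chooses each $u(t)$ from the earlier measurements and an independent random seed, and finally returns a *controller*. A controller is any causal law that computes $u$ from $x$ and $x_0$. All these rules are measurable. The error of a controller on an agent is
$${\rm err}=\sup_{x_0(0)\in\mathcal W,\ x(0)\in\mathbb R^n}\ \limsup_{t\to\infty}|y(t)-y_0(t)|.$$
The minimax errors are
$$\mathcal E^l(T)=\inf_{\rm designs}\ \sup_{\Sigma^l}\ \mathbb E\,{\rm err},\qquad \mathcal E^f(T)=\inf_{\rm designs}\ \sup_{\Sigma^f}\ \mathbb E\,{\rm err}.$$
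The suprema include the initial state of the experiment, and expectations are outer ones where necessary. Granting access to $x_0$ only strengthens the lower bounds. Our controllers will use a distributed estimate of it.

**Problem 1.** Under Assumptions 1–3, determine the order of $\mathcal E^l(T)$ and $\mathcal E^f(T)$, and attain it with a distributed control law.

The answer involves the following quantities. With $\langle t\rangle=\max\{t,3\}$, set
$$\beta_t=\begin{cases}\langle t\rangle^{-1/d},&\sigma=0,\\ \big(\log\langle t\rangle/\langle t\rangle\big)^{1/(2s+d)},&\sigma>0,\end{cases}\qquad \rho_t=\beta_t^s,\qquad h_T=\max_{w\in\mathcal W}\ \min_{0\le t<T}|w-S^tw^d|.$$
Since $S$ is an isometry of $\mathcal W$ onto itself, any $T$ consecutive points of the orbit have the same covering radius $h_T$.

## III. Steady-State Analysis: Model-Based Approach

### A. Observers and Input–Output Maps

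We use the observers of [6]. Leaders and followers run, respectively,
$$z_i(t+1)=Sz_i+H(y_0-Rz_i),\qquad z_i(t+1)=Sz_i+H\,\frac{\sum_j\mathcal A_{ij}(\hat y_j-Rz_i)}{1+\sum_j\mathcal A_{ij}}.\tag{2}$$
The right-hand sides are evaluated at time $t$. Here $\hat y_j=y_0$ if $j$ is a leader, and $\hat y_j=Rz_j$ otherwise. The next fact is known [6], [17].

**Lemma 2.** For $H=SR^\top/|R|^2$, every $z_i(t)-x_0(t)$ tends to zero.

*Proof.* The error modes are the eigenvalues of the matrices $S(I-\mu R^\top R/|R|^2)$, where $\mu=1$ or $\mu$ is an eigenvalue of the normalized follower Laplacian. Assumption 2 gives $|1-\mu|<1$ [6, Appendix]. The second factor therefore fixes $\ker R$ and strictly shortens every other vector. A mode of modulus at least one would thus yield an eigenvector of $S$ in $\ker R$, contradicting observability. ∎

Write $a=(u,y_0)$. By c1), c2) and the mean value theorem, any two solutions of (1) satisfy
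$$|x(t)-x'(t)|\le\kappa\lambda^{t-t_1}|x(t_1)-x'(t_1)|+\kappa^2\sum_{j=t_1}^{t-1}\lambda^{t-1-j}|a(j)-a'(j)|.\tag{3}$$
Comparison with the zero solution shows that bounded inputs give bounded states. Letting $t_1\to-\infty$, each bounded *history* $a=(a(t))_{t\le0}$ determines a unique bounded solution. Let $F(a)$ be its output at time $0$, and set
$$J_k(a)=\frac{\partial F(a)}{\partial u(-k)},\qquad {\rm dist}(a,a')=\sum_{k\ge0}\lambda^{k/2}|a(-k)-a'(-k)|.$$
The map $F$ has fading memory in the sense of [15]. More precisely, Lemma 14 in the Appendix gives
$$|J_k(a)|\le C\lambda^k,\qquad |F(a)-F(a')|+|J_k(a)-J_k(a')|\le C\,{\rm dist}(a,a').\tag{4}$$

Let $\mathcal H$ be the set of histories with $|u(t)|\le\kappa+1$ and $y_0(t)=RS^tw$ for some $w\in\mathcal W$. It is compact for dist. We denote the supremum norm on $\mathcal H$ by $\|\cdot\|_{\mathcal H}$.

### B. Approximate Inversion

We show that a model of fixed accuracy suffices to make the agent close to the identity near a steady state. We also allow the frequency vector to differ slightly from $\omega$.

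Take polynomial maps $\Gamma^0$ and $G_k$, $|k|\le K$, with values in $\mathbb R^m$ and $\mathbb R^{m\times p}$. For $\xi=(\theta,\nu)\in\mathbb T^d\times\mathbb R^d$ and a bounded sequence $v:\mathbb Z\to\mathbb R^p$, set
$$w(t)=W(\theta+t\nu),\qquad u(t)=\Gamma^0(w(t))+\sum_{|k|\le K}G_k(w(t))\,v(t-k),\tag{5}$$
$$\Phi_t(v,\xi)=v(t)-\big[F(a(t+\cdot))-Rw(t)\big],\qquad a=(u,Rw).$$
The bracket is the tracking error, so fixed points of $\Phi=(\Phi_t)_{t\in\mathbb Z}$ give exact tracking. Note that
$$\Phi_t(v,(\theta,\nu))=\Phi_0(v(t+\cdot),(\theta+t\nu,\nu)).\tag{6}$$

**Proposition 3.** Let $\eta=4^{-s}/2$. There exist $r,\delta,\nu_0>0$, an integer $K$, and a finite list of *nominal agents* $\bar F$ in $\Sigma^l$, each with its own $\Gamma^0$ and $G_k$, such that the following hold for every agent $F$ in $\Sigma^l$.

i) Some nominal agent satisfies $\|F-\bar F\|_{\mathcal H}\le\delta/4$.

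ii) Suppose that $\|F-\bar F\|_{\mathcal H}\le\delta$ and that (5) uses the maps of $\bar F$. Then there are numbers $\phi_k$ such that
$$|\Phi_t(0,\xi)|\le\frac r2,\qquad \Big|\frac{\partial\Phi_t(v,\xi)}{\partial v(t-k)}\Big|\le\phi_k,\qquad \sum_{k\in\mathbb Z}(1+|k|)^s\phi_k\le\eta\tag{7}$$
for all $t$, all $v$ with $\sup|v|\le r$, and all $\xi\in\Xi=\mathbb T^d\times\{\nu:|\nu-\omega|_\infty\le\nu_0\}$.

*Proof.* For a family $P$ of doubly infinite block matrices, set
$$\|P\|_*=\sum_k(1+|k|)^s\sup|P_{t,t-k}|,$$
where the supremum is over $t$ and the family. This norm is submultiplicative, is invariant under adjoints, and dominates the $\ell^2$ operator norm. The same is true with the weight $\lambda^{-|k|/2}$.

*Step 1: an approximate right inverse.* Take any agent $\bar F$ in $\Sigma^l$, with $\bar\Gamma$ as in c3), and let $\bar J=(\bar J_w)_{w\in\mathcal W}$. By (4), $\|\bar J\|_*\le C_0$ uniformly over the class. Put $E=I-C_0^{-2}\bar J\bar J^*$.

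We use a polynomial approximate inverse, as in [18]. By c4), the entries of $E^\ell$ have norm at most $(1-(C_0\kappa)^{-2})^\ell$. By (4) and the exponentially weighted norm, those on the $k$th diagonal are also at most $C^\ell\lambda^{|k|/2}$. A geometric mean of the two bounds, with small weight on the second, decays exponentially in both $\ell$ and $|k|$. Hence $\|E^\ell\|_*\le\eta/4$ for some $\ell$ independent of the agent.

The operator $G^0=C_0^{-2}\bar J^*\sum_{j=0}^{\ell-1}E^j$ satisfies $I-\bar JG^0=E^\ell$. Its entries have the form $G^0_{t,t-k}=G_k^0(S^tw)$, with $G^0_k$ continuous. Truncating in $k$ and approximating by polynomials, we obtain $G$ with
$$\|I-\bar JG\|_*\le\eta/2,\qquad \|G\|_*\le C_1,$$
where $C_1$ is uniform over the class. Given $\delta\le1$, choose also a polynomial $\Gamma^0$ within $\delta$ of $\bar\Gamma$ on $\mathcal W$.

*Step 2: perturbation.* In this step $C$ is independent of $r,\delta,\nu_0$ and the polynomials, while $C'$ may depend on the polynomials. By (6), it suffices to consider $t=0$. Let $w=W(\theta)$ and $\bar a(t)=(\bar\Gamma(S^tw),RS^tw)$. Since $|w(t)-S^tw|\le C|t|\nu_0$,
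$${\rm dist}(a,\bar a)\le C(\delta+\sup|v|)+C'\nu_0.$$
As $\bar F(\bar a)=Rw$, the bound $\|F-\bar F\|_{\mathcal H}\le\delta$ gives $|\Phi_0(0,\xi)|\le C\delta+C'\nu_0$.

Difference quotients at $\bar a$ with step $\sqrt\delta$ involve only histories in $\mathcal H$. With (4), they give $|J_j(\bar a)-\bar J_j(\bar a)|\le C\sqrt\delta$. Hence
$$|J_j(a)-\bar J_j(\bar a)|\le\min\{C\lambda^j,\epsilon\},\qquad \epsilon=C(r+\sqrt\delta)+C'\nu_0.$$
The derivative of $F(a)$ with respect to $v(-k)$ is $\sum_jJ_j(a)G_{k-j}(w(-j))$, whereas $(\bar JG)_{0,-k}=\sum_j\bar J_j(\bar a)G_{k-j}(S^{-j}w)$. Comparing the two, we can choose the $\phi_k$ so that
$$\sum_k(1+|k|)^s\phi_k\le\frac\eta2+C_1\sum_{j\ge0}(1+j)^s\min\{C\lambda^j,\epsilon\}+C'\nu_0.$$
The middle term is at most $\eta/4$ when $\epsilon\le\epsilon_1$, for some $\epsilon_1>0$ uniform over the class.

*Step 3: choice of the constants.* Choose $r$ and then $\delta$ so that $C(r+\sqrt\delta)\le\epsilon_1/2$ and $C\delta\le r/4$. By c1), (4) and the Arzelà–Ascoli theorem, the maps $F$ of all agents, of all orders, form a totally bounded set for $\|\cdot\|_{\mathcal H}$. Take a finite $\delta/4$-net as the list. Then $K$ and $C'$ can be taken common to the list, and a sufficiently small $\nu_0$ gives (7). ∎

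### C. Model-Based Solution

Let $\vartheta(z)$ be a measurable choice of a minimizer of $|W(\theta)-z|$. Our control laws have the form
$$u_i(t)=\hat U_i\big(\vartheta(z_i(t))\big),\tag{8}$$
with $\hat U_i:\mathbb T^d\to\mathbb R^m$ bounded. By (3), all signals are then bounded, and each agent forgets its initial state exponentially fast.

**Proposition 4.** In the situation of Proposition 3 ii), the following hold.

i) The map $\Phi(\cdot,\xi)$ has a unique fixed point $v^*$ with $\sup|v^*|\le r$. This fixed point and the corresponding input (5) have the form
$$v^*(t)=V(\theta+t\nu,\nu),\qquad u^*(t)=U(\theta+t\nu,\nu),$$
where $V$ and $U$ have $C^{s-1,1}$ norm at most $C$ on $\Xi$.

ii) Under (2) and (8), for all $x_0(0)\in\mathcal W$ and all other initial states,
$$\limsup_{t\to\infty}|y(t)-y_0(t)|\le C\sup_\theta|\hat U(\theta)-U(\theta,\omega)|.$$

*Proof.* i) By (7), $\Phi(\cdot,\xi)$ is a contraction of the ball $\sup|v|\le r$ into itself. The form of $v^*$ follows from (6). Moreover, $V$ is the uniform limit of the iterates
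$$V_0=0,\qquad V_{j+1}(\xi)=\Phi_0\big((V_j(\theta+t\nu,\nu))_t,\ \xi\big).$$
We bound their derivatives, as in invariant section theorems [19]. By Lemma 15 and the Leibniz rule, the iterates are $C^s$, and for $i\in[1,s]$,
$$D^iV_{j+1}=\sum_k\frac{\partial\Phi_0}{\partial v(-k)}\,D^i\big[V_j(\theta-k\nu,\nu)\big]+\text{remainder}.$$
The remainder is bounded in terms of the derivatives of $V_j$ of order less than $i$. In the maximum norm, the linear map $(\theta,\nu)\mapsto(\theta-k\nu,\nu)$ has norm at most $1+|k|$. Thus, if the lower derivatives are bounded uniformly in $j$, (7) gives
$$\sup|D^iV_{j+1}|\le\eta\sup|D^iV_j|+C.$$
By induction on $i$, the iterates are bounded in $C^s$. Hence $V$ is bounded in $C^{s-1,1}$, and by (5) so is $U$.

ii) For $\nu=\omega$ we have $w(t)=S^tW(\theta)$. By uniqueness, $U(\theta,\omega)=\Gamma^*(W(\theta))$ for some map $\Gamma^*$, which is continuous because $W$ is a quotient map onto $\mathcal W$. The input $\Gamma^*(x_0(t))$ gives zero steady-state error. By Lemma 2, $|W(\vartheta(z))-x_0|\le2|z-x_0|\to0$. Therefore
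$$\limsup_{t\to\infty}|u(t)-\Gamma^*(x_0(t))|\le\sup_\theta|\hat U(\theta)-U(\theta,\omega)|,$$
and (3) and c1) complete the proof. ∎

## IV. Data-Driven Approach

It remains to learn $U(\cdot,\omega)$. The experiment first selects a nominal agent. It then drives the applied input toward $U$, and finally interpolates the recorded inputs. All inputs will be bounded by $C$, and hence so will the state. Throughout, $T$ is sufficiently large.

### A. Selection of a Nominal Agent

**Proposition 5.** Consider a follower, or a leader in the case $h_T\to0$. In $\lfloor T/4\rfloor$ steps one can select a nominal agent that satisfies $\|F-\bar F\|_{\mathcal H}\le\delta$ with probability at least $1-Ce^{-cT}$.

*Proof.* Fix a finite $\epsilon$-net of $\mathcal H$ and an integer $L$. To test a history $a(t)=(u(t),RS^tw)$ of the net, apply $u(-L),\dots,u(0)$ and record the last output. A leader first waits, with zero input, until the exosystem state is within $\epsilon$ of $S^{-L}w$. This wait is bounded because $h_T\to0$. By (3), the noise-free output is within $C(\epsilon+\lambda^L)$ of $F(a)$.

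Fix $\epsilon$ small and $L$ large, repeat each test $\lfloor cT\rfloor$ times, and average. With the stated probability, all values of $F$ on the net are estimated within $\delta/8$. Select the nominal agent that is closest to the estimates in the maximum norm. By Proposition 3 i), it is within $3\delta/8$ of them, hence within $\delta/2$ of $F$ on the net. By (4), it is within $\delta/2+C\epsilon\le\delta$ of $F$ on $\mathcal H$. ∎

### B. Learning along One Orbit

A *run* with parameter $\xi=(\theta,\nu)\in\Xi$ restarts the clock at $0$ and applies (5), with $v$ generated as described below. A follower can perform a run for any $\xi$. For a leader we must take $\nu=\omega$ and let $\theta$ be the actual phase of the exosystem, so that $y_0(t)=Rw(t)$.

Fix $\Lambda$ with $(\Lambda/2)^d\ge2s(K+2)$, and $t_0\ge3$ with $\Lambda\beta_{t_0}\le1$. For $t\ge t_0$, define the set of near-returns
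$$B_t=\{q\in\mathbb Z:\ K<q\le t/(2s),\ \|q\nu\|\le\Lambda\beta_t\}.$$
For every $\nu$,
$$\#B_t\ge t\beta_t^d\ge1.\tag{9}$$
This is Dirichlet's argument. Divide $\mathbb T^d$ into at most $(2/(\Lambda\beta_t))^d$ cubes of side at most $\Lambda\beta_t$. One cube contains $q\nu$ for at least $(K+2)t\beta_t^d$ integers $q$ between $0$ and $t/(2s)$. Subtract the smallest of these integers from each of them, and discard the at most $K+1$ differences not exceeding $K$.

Let $\tilde e(t)=\tilde y(t)-Rw(t)$, and let ${\rm sat}$ be the projection onto the ball of radius $r$. Set $v(t)=0$ for $t<t_0$, and for $t\ge t_0$ set
$$v(t)={\rm sat}\Big(\frac1{\#B_t}\sum_{q\in B_t}\sum_{j=1}^s(-1)^{j+1}\binom sj\big[v(t-jq)-\tilde e(t-jq)\big]\Big).\tag{10}$$
This rule is causal. Indeed, $u(t)$ requires $v$ up to time $t+K$, and hence measurements only up to time $t-1$.

**Proposition 6.** There is a random variable $Z\ge0$, determined by the noise of the run, such that $\mathbb EZ\le C$ and, whenever $\|F-\bar F\|_{\mathcal H}\le\delta$,
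$$|u(t)-U(\theta+t\nu,\nu)|\le C(1+Z)\rho_t,\qquad t\ge0.$$
The constants do not depend on $\xi\in\Xi$.

*Proof.* Every time $t'=t-jq$ in (10) satisfies $t/2\le t'<t-K$. By (3),
$$v(t')-\tilde e(t')=\Phi_{t'}(v,\xi)-\sigma\zeta(t')+O(\lambda^{t'}).$$
The last term accounts for the state at the start of the run, and is at most $C\rho_t$.

Let $\bar\zeta(t)$ be the contribution of the terms $\sigma\zeta(t')$ to the average in (10), and let $Z=\sup_{t\ge t_0}|\bar\zeta(t)|/\rho_t$. If $\sigma=0$, then $Z=0$. Otherwise, by (9), each entry of $\bar\zeta(t)$ is a centered Gaussian variable with standard deviation at most
$$2^s\sigma(t\beta_t^d)^{-1/2}=2^s\sigma\rho_t(\log t)^{-1/2}.$$
Thus $\mathbb P(Z>z)\le2p\sum_{t\ge3}t^{-cz^2}$, and so $\mathbb EZ\le C$.

The function $V(\cdot,\nu)$ is periodic and bounded in $C^{s-1,1}$. For $q\in B_t$, its $s$th difference with step $q\nu$ therefore satisfies
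$$\Big|v^*(t)-\sum_{j=1}^s(-1)^{j+1}\binom sj v^*(t-jq)\Big|\le C\|q\nu\|^s\le C\rho_t.$$

Next, $\beta_t$ is nonincreasing and $\langle t\rangle\beta_t$ is nondecreasing. For $t'\ge t/2$ we have $\langle t\rangle\le2(1+|k|)\langle t'-k\rangle$, and hence
$$\rho_{t'-k}\le2^s(1+|k|)^s\rho_t.\tag{11}$$

We now prove by induction that $|v(t)-v^*(t)|\le A\rho_t$ for a suitable $A\le C(1+Z)$. This holds for all $t<t_0$ if $A\ge r/\rho_{t_0}$. Suppose that it holds before time $t\ge t_0$. Each $\Phi_{t'}$ above depends only on values of $v$ before time $t$. Moreover, $\Phi(v^*,\xi)=v^*$, and sat is nonexpansive and fixes $v^*(t)$. So (7) and (11) give
$$|v(t)-v^*(t)|\le(C+Z)\rho_t+2^s\max_{t'}\sum_k\phi_kA\rho_{t'-k}\le(C+Z+4^s\eta A)\rho_t.$$
Since $4^s\eta=1/2$, the induction closes when $A\ge2(C+Z)$. The bound for $u$ follows from (5) and (11). ∎

### C. Leader Nodes

**Proposition 7.** There is a design for which the law (2), (8) has expected error at most $C(\rho_T+h^s_{\lfloor T/2\rfloor})$ on $\Sigma^l$.

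*Proof.* If $h_T\not\to0$, then $h_T$ is bounded away from zero and $\hat U=0$ suffices.

Otherwise, $\mathcal W$ is an orbit of the closure of $\{S^t\}$, which is a compact abelian Lie group. Being connected, $\mathcal W$ is an embedded torus on which $S$ acts by translation. Its dimension is $d$, by the rank condition and Sard's theorem. After changing $W$ and $\omega$, we may therefore assume that $W$ is an embedding.

Apply Proposition 5, and use the remaining time for one run. Put $h=h_{\lfloor T/2\rfloor}$. If the selection succeeds, Proposition 6 shows that the last $\lfloor T/2\rfloor$ inputs give $U(\cdot,\omega)$ within $C(1+Z)\rho_T$ on a $Ch$-dense subset of $\mathbb T^d$.

Given $\theta$, take the grid $\theta+h'[0,s-1]^d$, where $h'$ is a large fixed multiple of $h$. Move each node to a nearest recorded phase, and define $\hat U(\theta)$ by interpolation. Lemma 16 b) gives
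$$\sup_\theta|\hat U(\theta)-U(\theta,\omega)|\le C(1+Z)\rho_T+Ch^s.$$
Now apply Proposition 4 ii). If the selection fails, $\hat U$ and the error are still bounded by $C$, so this event contributes at most $Ce^{-cT}$ to the expectation. ∎

### D. Follower Nodes

The true orbit may fill $\mathcal W$ slowly or not at all. A follower can instead use nearby frequencies whose orbits are regular grids. Detuning by $1/Q$ causes an error of order $1/Q$, and interpolation in the frequency reduces it to order $Q^{-s}$.

**Proposition 8.** There is a design for which the law (2), (8) has expected error at most $C\rho_T$ on $\Sigma^f$.

*Proof.* Apply Proposition 5. Let $Q=\lfloor cT^{1/d}\rfloor$. By Bertrand's postulate, there are primes $q_j$ with $2^{j-1}Q<q_j\le2^jQ$, for $j\in[1,d]$. Put $P=q_1\cdots q_d$.

For each $j$, choose a block $I_j$ of $s$ consecutive integers, all within $2s$ of $q_j\omega_j$ and none divisible by $q_j$. Since $q_j\ge2s$, one of two adjacent blocks will do. Consider the $s^d$ vectors
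$$\nu=(k_1/q_1,\dots,k_d/q_d),\qquad k_j\in I_j.$$
They satisfy $|\nu-\omega|_\infty\le2s/Q\le\nu_0$. For each of them, perform a run of length $2P$ with parameter $(0,\nu)$. If $c$ is small, the runs take at most $T/2$ steps in total.

By the Chinese remainder theorem, as $t$ ranges over $[P,2P-1]$, the phase $t\nu$ visits every point of $\prod_j(q_j^{-1}\mathbb Z/\mathbb Z)$. Since $P$ is of order $T$, Proposition 6 gives $U$ within $C(1+Z)\rho_T$ on a product grid in the $2d$ variables $(\theta,\nu)$. Here $Z$ is the sum of the variables of the $s^d$ runs, and all the grid steps are of order $1/Q$.

Define $\hat U(\theta)$ by evaluating the local interpolant at $(\theta,\omega)$. By Proposition 4 i) and Lemma 16 a), its error is at most
$$C(1+Z)\rho_T+CQ^{-s}\le C(1+Z)\rho_T.$$
We conclude as in Proposition 7. ∎

### E. Lower Bounds

From now on, assume that
$$\kappa\ge2+\max_{w\in\mathcal W}|Rw|/(1-\lambda).\tag{12}$$
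Fix $\ell\ge n_0$, let $n=p\ell$, and let $u'$ consist of the first $p$ entries of $u$. An agent of *type F* has state $x=(x^1,\dots,x^\ell)$, with $x^k\in\mathbb R^p$, and equations
$$x^1(t+1)=\lambda u'(t),\qquad x^{k+1}(t+1)=\lambda x^k(t),\qquad y(t)=u'(t)+\psi(x(t)).$$
An agent of *type L* is the same, except that $x^1(t+1)=\lambda y_0(t)$. We require $\psi$ and its derivatives up to order $s$ to be bounded by $(1-\lambda)/2$. By observability, the linear map $Ow=(\lambda^kRS^{-k}w)_{k=1}^\ell$ is injective.

These agents belong to $\Sigma^f$ and $\Sigma^l$, respectively. Conditions c1) and c2) are immediate. For c3), set the unused inputs to zero. For type L, take $\Pi(w)=Ow$ and $\Gamma(w)=Rw-\psi(Ow)$. For type F, solve
$$\Pi(w)=(\lambda^k\Gamma(S^{-k}w))_{k=1}^\ell,\qquad \Gamma(w)=Rw-\psi(\Pi(w))$$
by the contraction principle. In both cases, the part of $J_w$ acting on $u'$ is within $1/2$ of the identity, which gives c4).

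Fix a smooth $\varphi:\mathbb R^n\to\mathbb R$ with $0\le\varphi\le1$, equal to $1$ for $|x|\le1/2$ and to $0$ for $|x|\ge1$. Fix also a unit vector $\mathrm e\in\mathbb R^p$. The *bump* of radius $\varrho\le1$ at $\bar x$ is
$$\alpha\,\varphi\big((x-\bar x)/\varrho\big)\,\mathrm e,\qquad \alpha=c_1\varrho^s.$$
We take $c_1<(1-\lambda)/8$ so small that the bump and its derivatives up to order $s$ are bounded by $(1-\lambda)/4$.

Two facts will be used repeatedly. First, for a given controller and given initial states, the signals $x,u$ do not depend on $\psi$. Second, $x_0(t)$ returns arbitrarily close to $x_0(0)$ infinitely often, because $S$ is orthogonal.

**Proposition 9.** Under (12), $\mathcal E^l(T)\ge ch_T^s$ and $\mathcal E^f(T)\ge c\rho_T$.

*Proof.* Take $\ell=n_0$.

*Leaders.* Let $w^*$ attain the maximum defining $h_T$. Start a type L agent at $Ow^d$, so that $x(t)=OS^tw^d$ during the experiment. Let $\psi$ be plus or minus the bump of radius $ch_T$ at $Ow^*$. For small $c$ the experiment never meets the bump, so both signs produce the same controller. With $x_0(0)=w^*$, the two outputs differ by $2\alpha$ infinitely often. The two errors thus sum to at least $2\alpha$, and one of them has expectation at least $\alpha$.

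*Followers.* For every $M$, the rank condition provides $w_1,\dots,w_M\in\mathcal W$ whose images under $O$ are $2\varrho$-separated, with $\varrho=cM^{-1/d}$. Put $\varphi_j(x)=\varphi((x-Ow_j)/\varrho)$. Consider the type F agents, started at $0$, with
$$\psi_b=\alpha\sum_jb_j\varphi_j\,\mathrm e,$$
where $b$ is uniformly distributed on $\{\pm1\}^M$.

A controller has error less than $\alpha$ for at most one $b$. Indeed, suppose that it does for two sign vectors differing at $j$, and take $x_0(0)=w_j$. Eventually $|u'-y_0|\le2\alpha$, and hence
$$|x(t)-Ox_0(t)|\le2\alpha/(1-\lambda)<\varrho/4.$$
So $\varphi_j(x(t))=1$ infinitely often. At those times the two outputs differ by $2\alpha$, a contradiction. It follows that
$$\mathbb P({\rm err}<\alpha)\le\mathbb E\max_b\mathbb P(b\mid\text{data, seed}).\tag{13}$$

If $\sigma=0$, take $M=T+1$. Some bump is never met, and its sign remains uniform given the data. Thus (13) is at most $1/2$.

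If $\sigma>0$, take $M=\lceil\beta_T^{-d}\rceil$. The state is a known function of the past inputs, and at most one $\varphi_j$ is nonzero at any point. Hence the signs are conditionally independent given the data and the seed, with log-odds
$$L_j=\frac{2\alpha}{\sigma^2}\sum_{t<T}\varphi_j(x(t))\,\mathrm e^\top\big(\tilde y(t)-u'(t)\big).$$
Let $L_j'$ be this sum restricted to the first $\lfloor2T/M\rfloor$ visits to the $j$th bump, and put $\Delta=4\alpha^2T/(\sigma^2M)$. Then $L_j'$ is a term of modulus at most $\Delta$, plus a martingale with second moment at most $2\Delta$.

We have $\Delta\le Cc_1^2\log T$, so $\Delta\le\frac14\log M$ for small $c_1$. Chebyshev's inequality then gives
$$\mathbb P\big(|L_j'|>\tfrac12\log M\big)\le8/\log M.$$
By Markov's inequality, outside an event of probability at most $32/\log M$, this threshold is exceeded for at most $M/4$ indices. Also, at most $M/2$ bumps are visited more than $2T/M$ times. Outside that event, therefore, $|L_j|\le\frac12\log M$ for at least $M/4$ indices. So (13) is at most
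$$\frac{32}{\log M}+(1+M^{-1/2})^{-M/4},$$
which is at most $1/2$ for large $T$.

In both cases, the expected error averaged over $b$ is at least $\alpha/2\ge c\rho_T$. ∎

In each of these families, $f$ and the initial state are fixed. Measuring the state during the experiment would therefore not improve the bounds.

### F. Data-Driven Solution

Propositions 7–9 and the inclusion $\Sigma^f\subset\Sigma^l$ together solve Problem 1.

**Theorem 10.** Let Assumptions 1–3 and (12) hold, and let the agents be as in Definition 1. There are $c,C,T_0>0$, independent of the agents and of their orders, such that for all $T\ge T_0$:

i) $c\rho_T\le\mathcal E^f(T)\le C\rho_T$;

ii) $c(\rho_T+h_T^s)\le\mathcal E^l(T)\le C(\rho_T+h^s_{\lfloor T/2\rfloor})$.

The upper bounds are attained by the distributed law (2), (8), with each agent using only its own input–output data. The lower bounds already hold for agents of order $pn_0$.

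In particular, $\mathcal E^f(T)$ always tends to zero, whereas $\mathcal E^l(T)$ does so if and only if the orbit of $w^d$ is dense in $\mathcal W$. The two rates can be compared exactly.

**Corollary 11.** In the setting of Theorem 10, let $W$ be an embedding, as it is for fixed amplitudes. Put $\tau(q)=q^d$ if $\sigma=0$, and $\tau(q)=q^{2s+d}\log(1+q)$ if $\sigma>0$. Then $\mathcal E^l(T)=O(\mathcal E^f(T))$ if and only if
$$\inf_{k\in\mathbb Z^d\setminus\{0\}}\tau(|k|)\,\|k^\top\omega\|>0.\tag{14}$$
This condition fails for almost every $\omega$ if $\sigma=0$, and holds for almost every $\omega$ if $\sigma>0$.

*Proof.* By Theorem 10, the comparison holds if and only if $h_T=O(\beta_T)$. By Lemma 17, this is equivalent to (14). For $\sigma=0$, (14) defines the badly approximable vectors, which form a null set [21]. For $\sigma>0$, the series $\sum_{k\ne0}1/\tau(|k|)$ converges, and the Borel–Cantelli lemma applies. ∎

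Call a design *open-loop* if its inputs do not depend on the measured outputs. The random excitation used in the example of [6] is of this kind.

**Theorem 12.** In the setting of Theorem 10, suppose that $\mathcal W$ contains a point that is not periodic under $S$. For every $n=p\ell$ with $\ell\ge n_0$, there is $c_n>0$ such that every open-loop design has expected error at least $c_nT^{-s/n}$ on some follower of order $n$. This holds even for $\sigma=0$. Hence open-loop designs attain no polynomial rate on $\Sigma^f$.

*Proof.* Constants in this proof may depend on $n$. Let $w^*$ be non-periodic. The points $\bar x_j=OS^{-j}w^*$, $j\in[0,\ell]$, are distinct. Choose $r_0$ such that the balls of radius $2r_0$ around them are disjoint. For $\mu=(\mu_1,\dots,\mu_\ell)\in\mathbb R^n$ with $|\mu|\le\epsilon$, where $\epsilon$ is small and fixed, put
$$x_\mu=\bar x_0-(\lambda^k\mu_k)_{k=1}^\ell,\qquad \psi_{\mu,\pm}(x)=\sum_{j=1}^\ell\varphi\Big(\frac{x-\bar x_j}{2r_0}\Big)\mu_j\ \pm\ \alpha\,\varphi\Big(\frac{x-x_\mu}\varrho\Big)\mathrm e.$$
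For small $\epsilon$ and $\varrho$, these define admissible type F agents, and the last bump lies within $r_0$ of $\bar x_0$.

The points $x_\mu$ fill a neighborhood of $\bar x_0$. So $2T$ of them can be chosen $2\varrho$-separated, with $\varrho=cT^{-1/n}$. In an open-loop experiment started at $0$, the state sequence does not depend on $\psi$, and it meets at most $T$ of these bumps. Hence, for some $\mu$, the bump at $x_\mu$ is missed with probability at least $1/2$. On that event both signs produce the same controller.

Suppose that this controller has error less than $\alpha$ for both signs, and take $x_0(0)=w^*$. Eventually $|u'-y_0|\le\epsilon+2\alpha$, and so $|x-Ox_0|<r_0/2$. Consider times $t\to\infty$ along which $x_0(t)\to w^*$. For $j\in[1,\ell]$, the state $x(t-j)$ is eventually within $r_0$ of $\bar x_j$, where $\psi_{\mu,\pm}=\mu_j$. Thus
$$|u'(t-j)-y_0(t-j)+\mu_j|<\alpha,$$
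and consequently
$$|x(t)-x_\mu|\le\alpha/(1-\lambda)+o(1)<\varrho/2.$$
The two outputs then differ by $2\alpha$, a contradiction. One of the two signs therefore has expected error at least $\alpha/4$. ∎

**Remark 2.** Estimating $F$ in the norm $\|\cdot\|_{\mathcal H}$ also incurs a worst-case expected error of at least $c_nT^{-s/n}$, for every experiment. To see this, run the experiment on the type F agent with $\psi=0$. Place $2T$ disjoint bumps, of radius of order $T^{-1/n}$, in the set of states reachable with $|u|\le1$. One of them is missed with probability at least $1/2$, and adding it to $\psi$ then leaves the data unchanged. On $\Sigma^f$, synchronization thus has a polynomial rate while uniform identification has none.

**Example 13.** The exosystem in the example of [6] is a planar rotation through the angle $\pi/2-0.2$. Let $\mathcal W$ be the unit circle, so that $d=1$ and $\omega=\frac14-\frac1{10\pi}$.

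With noise, the followers' rate is $(\log T/T)^{s/(2s+1)}$. The irrationality exponent of $\pi$ is less than $7.2$ [22], and this exponent is invariant under rational Möbius maps. Hence $\|k\omega\|\ge c|k|^{-6.2}$, and the leaders attain the same rate for every $s\ge3$.

Without noise, the followers' rate is $T^{-s}$. The leaders attain it if and only if $\pi$ is badly approximable, which is an open question in number theory.

If $\mathcal W$ is instead the unit disc, then $d=2$. The followers' noise-free rate becomes $T^{-s/2}$, and the leaders' minimax error does not tend to zero.

## V. Conclusions

For smooth, contracting, non-resonant agents with solvable regulator equations, the amount of data needed for output synchronization is governed by the exosystem and is independent of the agents' order. For followers, the exponent depends only on the smoothness and on the dimension of the reference set. For leaders, the arithmetic of the frequencies matters as well. When some reference is not periodic, these rates require feedback during the experiment.

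The results concern rates. The constants are not optimized, and the list in Proposition 3 comes from a compactness argument and may be very large. A sufficiently accurate prior model would replace that stage. Learning a stabilizing feedback, process noise, and controllers that continue to measure the output are not covered.

## Appendix

**Lemma 14.** The estimates (4) hold for all bounded histories.

*Proof.* By (3), the states at time $-j$ corresponding to $a$ and $a'$ differ by at most $C\lambda^{-j/2}{\rm dist}(a,a')$. The same is true of the inputs. Taking $j=0$ proves the estimates for $F$ and for $J_0=\partial_ug$.

For $k\ge1$,
$$J_k=\partial_xg|_0\ \partial_xf|_{-1}\cdots\partial_xf|_{1-k}\ \partial_uf|_{-k},$$
where the subscripts indicate time. So $|J_k|\le C\lambda^k$ by c1) and c2). Now replace the factors one at a time by those for $a'$, and apply c2) on both sides of the replaced factor. This gives
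$$|J_k(a)-J_k(a')|\le C(k+1)\lambda^{k}\lambda^{-k/2}{\rm dist}(a,a')\le C\,{\rm dist}(a,a').\qquad∎$$

**Lemma 15.** Let each $a(t)$, $t\le0$, be a $C^s$ function of $\xi\in\Xi$, with $|D^ia(t)|\le M_i(1+|t|)^i$ for $i\in[0,s]$. Then $F(a)$ is $C^s$ in $\xi$. For $i\in[1,s]$, the difference
$$D^i[F(a)]-\sum_{k\ge0}\frac{\partial F}{\partial a(-k)}\,D^ia(-k)$$
is bounded in terms of $M_1,\dots,M_{i-1}$, uniformly over $\Sigma^l$.

*Proof.* Let $x_L$ be the solution started from $0$ at time $-L$. The chain rule gives
$$D^ix_L(t+1)=\partial_xf\,D^ix_L(t)+\partial_af\,D^ia(t)+r_{i,L}(t).$$
Here $r_{i,L}$ is a finite sum of terms $D^lf[D^{i_1}(x_L,a),\dots,D^{i_l}(x_L,a)]$, with $l\ge2$ and positive $i_1,\dots,i_l$ summing to $i$.

By c1), c2), variation of constants and induction on $i$, both $|D^ix_L(t)|$ and $|r_{i,L}(t)|$ are at most a constant times $(1+|t|)^i$. These constants do not depend on $L$, and the one for $r_{i,L}$ involves only $M_1,\dots,M_{i-1}$.

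For fixed $t$, $x_L(t)$ converges uniformly in $\xi$ as $L\to\infty$. The derivatives of $f$ are uniformly continuous on bounded sets. Dominated convergence in the variation of constants formula thus shows, again by induction, that each $D^ix_L(t)$ converges uniformly. The limit state is therefore $C^s$ and satisfies the same formula. Applying the chain rule to $g$ proves the claim. ∎

**Lemma 16.** Let $\Psi$ have $C^{s-1,1}$ norm at most $C$ on a box in $\mathbb R^k$, $k\le2d$, that contains a point $\xi$ and $s^k$ nodes. Suppose that $\Psi$ is known within $\epsilon$ at the nodes, and that one of the following holds.

a) The nodes form a product of $s$-term arithmetic progressions with steps between $ch$ and $Ch$, and lie within $Ch$ of $\xi$.

b) The nodes arise by moving each point of $\xi+h[0,s-1]^k$ by at most $c_0h$, where $c_0=c_0(s,k)$ is small.

Then interpolation by a polynomial of degree less than $s$ in each variable gives $\Psi(\xi)$ within $C(\epsilon+h^s)$. The interpolation weights have total modulus at most $C$.

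*Proof.* Translate $\xi$ to $0$ and rescale by $h$. In case a), the tensor Lagrange weights are bounded. In case b), the interpolation matrix is a small perturbation of a fixed invertible matrix, so the weights are again bounded. They reproduce the Taylor polynomial of $\Psi$ of degree $s-1$ at $\xi$, whose remainder at the nodes is at most $Ch^s$. ∎

Functions on $\mathbb T^d$ are covered by periodic extension. The last lemma is a transference statement of classical type [21], and its second half follows the Fourier method of [20].

**Lemma 17.** If $W$ is an embedding, then $h_T=O(\beta_T)$ if and only if (14) holds.

*Proof.* Since $W$ is bi-Lipschitz, we may measure $h_T$ on $\mathbb T^d$, for the orbit $t\omega$. We use that $\tau(1/\beta_T)$ is of order $T$, and that $b^d\tau(q)\le\tau(bq)\le b^{2s+d+1}\tau(q)$ for $b\ge1$.

Suppose that $h_T=O(\beta_T)$. Given $k\ne0$, choose $T\le C\tau(|k|)$ with $|k|_1h_T<1/4$. Then $tk^\top\omega$ is within $1/4$ of $1/2$, modulo $1$, for some $0\le t<T$. Hence $T\|k^\top\omega\|\ge1/4$, which gives (14).

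Conversely, assume (14). Let $\chi\ge0$ be smooth, supported in the unit ball of $\mathbb R^d$, and of integral $1$. For $q\ge2$, let $\chi_q$ be the periodization of $q^d\chi(q\,\cdot)$. The standard bound on the Fejér kernel gives, for every $\theta$,
$$\sum_{|t|<L}\frac{1-|t|/L}{L}\,\chi_q(t\omega-\theta)\ \ge\ 1-\frac1{4L^2}\sum_{k\ne0}\frac{|\hat\chi(k/q)|}{\|k^\top\omega\|^2}.$$
By (14), the points $k^\top\omega$ with $|k|\le2^jq$, including $0$, are $c/\tau(2^{j+1}q)$-separated modulo $1$. Therefore
$$\sum_{0<|k|\le2^jq}\|k^\top\omega\|^{-2}\le C\tau(2^{j+1}q)^2.$$
Since $\hat\chi$ decays faster than any power, summing over dyadic shells bounds the whole series by $C\tau(q)^2$. The average is thus positive once $L\ge C\tau(q)$. So $2L-1$ consecutive points of the orbit are $1/q$-dense, and taking $q=c/\beta_T$ completes the proof. ∎
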